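\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Scaling Proof of the Truncated $\chi^2$ Law\\ for Latent Group Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main result of Akg\"un and Okui: in a panel model with latent groups, the Wald statistic for a linear hypothesis has a truncated $\chi^2$ distribution, conditional on the clustering path and on certain nuisance statistics. Existing proofs assemble several distributional facts about Gaussian vectors or rely on polar coordinates. We replace these by one affine change of variables, which produces the $\chi^2$ density and the required independence together. The argument treats both clustering estimators at once, under the original assumptions. The same change of variables gives asymptotic validity without any analysis of the endpoints of the truncation set.
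\end{abstract}

\section{Introduction}

Panel models with latent groups let regression coefficients differ between groups of units whose membership is learned from the data \citep{linng,bm}. A clustering algorithm returns distinct groups even when the population has none, so a conventional Wald test applied afterwards can reject far too often. \citet{ao}, hereafter AO, correct the test by conditioning. They show that, given the path of the algorithm, a direction $J$ and a residual $U$, the Wald statistic $W$ for $q$ linear restrictions is a truncated $\chi^2_q$ variable. This is their Theorem~1 for the Panel Clusterwise Regression (PCR) estimator and their Theorem~2 for the Two-Step KMeans (TSK) estimator.

This paper gives a simpler proof of that result. The substance of any proof is to show that, for a fixed partition, $W$ is $\chi^2_q$ and independent of $(J,U)$. The usual argument divides this claim into three: the tested contrast is independent of $U$, its length is independent of its direction, and its squared length is $\chi^2_q$. Each part is then referred to a separate theorem about Gaussian vectors.

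We prove the claim without dividing it. Stretch the data by a factor $c$ in the $q$ tested directions. This multiplies $W$ by $c^2$ and volume by $c^q$. It does not change $J$, $U$, or the product of the Gaussian density and $e^{W/2}$. Hence, for every event $\mathcal{E}$ determined by $(J,U)$,
\[
\E\big[e^{W/2}\,\one\{W\le w\}\,\one_{\mathcal{E}}\big]=\text{constant}\times w^{q/2}.
\]
So on every such event $W$ has density proportional to $w^{q/2-1}e^{-w/2}$, which is the whole claim. The only property of the normal distribution used is the formula for its density.

The stretching map also shortens the asymptotic theory, AO's Theorems~3 and~4. It expresses the selective $p$-value through integrals over fixed ranges, so that continuity follows from dominated convergence.

\subsection*{Relation to the literature}

The result belongs to selective inference, while the idea of the proof comes from classical distribution theory. We take these in turn.

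\paragraph{Selective conditional inference.}
Conditioning on a residual to remove nuisance parameters follows \citet{lee}. The truncated $\chi$ law for the length of a Gaussian projection is Theorem~3.1 of \citet{lt}. Versions for clustering are given by \citet{gao}, \citet{cw} and \citet{yh}, and for panels by AO and \citet{wan}.

The shortest earlier proof that we know is that of \citet{lt}, which applies here after whitening and recentering. It follows the three-part route, using the independence of orthogonal Gaussian projections, Basu's theorem for length and direction, and the $\chi^2$ law of a squared projection. AO take the same route with a pair of lemmas for each estimator. \citet[Lemma~1]{yang} instead give the conditional density along a ray, which carries the Jacobian of polar coordinates and is also valid under alternatives. Our proof needs neither whitening nor any of these results, and cites no distributional theorem in their place. Its last step, from independence to truncation, is the standard one, and we write it out.

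A revision of AO \citep{ao26} allows a general covariance matrix, which may be estimated in the asymptotic theory, and defines $U$ as a regression residual in the manner of \citet{lee}. We borrow that definition and do not claim this generality as new. Our references to AO's numbered results and proofs concern the earlier, homoskedastic version. Passing to the limit by continuous mapping follows \citet{trtw} and AO, and \citet{sv} also use dominated convergence for a truncated distribution function.

\paragraph{Scaling arguments.}
That scale-free functions of gamma variables are independent of their sum goes back to \citet{pitman}; see also \citet{laha}. The scaling of the volume of a cone is the starting point of a textbook derivation of polar coordinates \citep[Theorem~2.49]{folland}. We use this old idea. Our contribution is to apply it to a stretch of the tested directions alone, in the original coordinates, so that the residual, the direction and the law of $W$ are handled in one step.

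\medskip
Section~\ref{sec:settings} describes the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:tests} states the results, Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{dir}(v)=v/\|v\|$, with $\mathrm{dir}(0)=0$. The $\chi^2_q$ law has density proportional to $w^{q/2-1}e^{-w/2}$ on $(0,\infty)$ and gives mass $\chi^2_q(E)$ to a set $E$. Its truncation to $\cT$ is $\chi^2_q|_{\cT}(E)=\chi^2_q(E\cap\cT)/\chi^2_q(\cT)$, with $0/0=0$. Matrix square roots are symmetric.

\section{Settings}\label{sec:settings}

This section recalls AO's model and null hypothesis. The model is
\[
Y_{it}=X_{it}'B_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
where the $X_{it}\in\RR^K$ are nonrandom and each $\Sigma_i=\sum_t X_{it}X_{it}'$ is nonsingular. Stack the outcomes in $Y$ and the coefficients in $B$, and let $\XX$ be the $NT\times NK$ block-diagonal regressor matrix. Put $S=\XX'Y$ and $\hat B=(\XX'\XX)^{-1}S$, with blocks $S_i$ and $\hat B_i$ for unit $i$.

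A partition $\gamma$ of the units into $G$ nonempty labeled groups has an $N\times G$ dummy matrix $H$, and we set $\HH=H\otimes I_K$. The group coefficients targeted by the two estimators are
\[
\theta_{\mathrm{PCR}}(\gamma)=(\HH'\XX'\XX\HH)^{-1}\HH'\XX'\XX B,
\qquad
\theta_{\mathrm{TSK}}(\gamma)=(\HH'\HH)^{-1}\HH'B .
\]
The null hypothesis is $H_0:R\theta(\gamma)=r$ at the estimated partition. Here $R$ is a fixed $q\times GK$ matrix of rank $q$ and $r\in\RR^q$ is fixed. No group structure or separation is imposed on $B$.

\section{Estimators}\label{sec:est}

We next record the little that is needed about the two algorithms. Both start from labels drawn independently of the data, which we hold fixed as AO do. They alternate between estimating coefficients and reassigning units until the partition stops changing. Ties between labels are broken by a fixed rule.

Given a partition, PCR computes $\theta=(\HH'\XX'\XX\HH)^{-1}\HH'S$. It then assigns unit $i$ to the group $g$ with the smallest sum of squared residuals, which is the one minimizing $\theta_g'\Sigma_i\theta_g-2\theta_g'S_i$. TSK computes $\theta=(\HH'\HH)^{-1}\HH'\hat B$ and assigns unit $i$ to the group minimizing $\|\hat B_i-\theta_g\|^2$.

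Each algorithm thus reads the data through one vector $Z\in\RR^n$, $n=NK$, namely $Z=S$ for PCR and $Z=\hat B$ for TSK. Fix a path $\gamma^{(0)},\dots,\gamma^{(M)}=\gamma$ of partitions with nonempty groups, and let
\begin{equation}\label{eq:Gamma}
\Gamma=\{z\in\RR^n:\text{the algorithm run on $z$ follows this path}\}.
\end{equation}
Along the path, every coefficient estimate is a fixed linear function of $z$. Membership in $\Gamma$ is therefore decided by the signs of finitely many polynomials in $z$. In particular, $\Gamma$ is a Borel set.

\section{Test Statistics}\label{sec:tests}

Section~\ref{sec:cond} states the conditional law in a form common to both estimators. Section~\ref{sec:both} deduces AO's exact theorems, and Section~\ref{sec:asy} their asymptotic ones.

\subsection{Conditional inference for a linear estimator}\label{sec:cond}

Let $V$ be a positive definite $n\times n$ matrix and $A$ a fixed $GK\times n$ matrix of full row rank. We think of $V$ as the variance of $Z$ and of $AZ$ as the estimator for the fixed partition $\gamma$. Put
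\[
\Omega=RAVA'R',\qquad \Lambda=\Omega^{-1/2}RA,\qquad P=V\Lambda',
\qquad\text{so that}\qquad \Lambda P=I_q .
\]
The standardized contrast is $L(z)=\Omega^{-1/2}(RAz-r)$. The Wald statistic, the direction and the residual are
\[
W(z)=\|L(z)\|^2,\qquad J(z)=\mathrm{dir}(L(z)),\qquad U(z)=z-PL(z).
\]
We omit the argument when it is $Z$. By definition,
\begin{equation}\label{eq:dec}
Z=W^{1/2}PJ+U .
\end{equation}
For a set $\Gamma\subset\RR^n$, the truncation set and the truncated distribution function at the observed statistic are
\[
\cT(j,u)=\{\phi^2:\phi\ge0,\ \phi Pj+u\in\Gamma\},
\qquad
F(z)=\chi^2_q|_{\cT(J(z),U(z))}\big([0,W(z)]\big).
\]
The test of level $\alpha\in(0,1)$ rejects when $F(Z)\ge1-\alpha$.

\begin{theorem}\label{thm:main}
Let $Z\sim N(\mu,V)$ with $RA\mu=r$, and let $\Gamma$ be a Borel set with $\Pr(Z\in\Gamma)>0$. Then
\[
W\mid\{Z\in\Gamma,\ J=j,\ U=u\}\ \sim\ \chi^2_q|_{\cT(j,u)},
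\]
and $F(Z)$ is uniform on $[0,1]$ given $Z\in\Gamma$.
\end{theorem}

As with any conditioning on continuous variables, the first assertion holds for almost every $(j,u)$ under the law of $(J,U)$ given $Z\in\Gamma$.

\begin{remark}
The proof does not pass through the independence of $L$ and $U$, which is the content of AO's Lemmas~B.1 and~C.1. It needs only that the density of $Z$, multiplied by $e^{W/2}$, is unchanged by stretching. For example, take $n=2$, $L(z)=z_1$ and $U(z)=(0,z_2)'$. The density $\pi^{-1}e^{-\|z\|^2/2}\one\{z_1z_2>0\}$ has this invariance, so the same argument applies, although $L$ and $U$ are dependent.
\end{remark}

\subsection{Tests based on the PCR and TSK estimators}\label{sec:both}

We now state AO's result with their definitions. As in their theory, the variances are known. The two cases differ only in the following entries, where $\sigma^2>0$ and $\Sigma$ is positive definite.

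\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $Z$ & $\mu$ & $V$ & $\cN$ & $A$ & $\DD$\\
\midrule
PCR & $S$ & $\XX'\XX B$ & $\sigma^2\XX'\XX$ & $\HH'\XX'\XX\HH$ & $\cN^{-1}\HH'$ & $\XX'\XX\HH$\\
TSK & $\hat B$ & $B$ & $\sigma^2I_N\otimes\Sigma^{-1}$ & $H'H\otimes\Sigma$ & $(\HH'\HH)^{-1}\HH'$ & $\HH$\\
\bottomrule
\end{tabular}
\end{center}

For $v\in\{\mathrm{PCR},\mathrm{TSK}\}$, evaluate these matrices at the estimated partition. The estimator is $\check\theta=AZ$, and its constrained version is
$\check\theta_R=\check\theta-\cN^{-1}R'(R\cN^{-1}R')^{-1}(R\check\theta-r)$. AO work with
\begin{gather*}
L_v=(\sigma^2R\cN^{-1}R')^{-1/2}(R\check\theta-r),\qquad W_v=\|L_v\|^2,\qquad J_v=\mathrm{dir}(L_v),\\
U_v=\DD\check\theta_R+(Z-\DD\check\theta),\qquad
P_v=\sigma\DD\cN^{-1}R'(R\cN^{-1}R')^{-1/2}.
\end{gather*}
Their names for $P_v$ are $\mathbb{P}_{\mathrm{PCR}}$ and $\mathbb{Q}_{\mathrm{TSK}}$. The conditioning set $\mathcal{C}_v$ fixes the path of the algorithm and the values $J_v=j$ and $U_v=u$. The truncation set $\cT_v$ consists of the $\phi^2$, $\phi\ge0$, for which the algorithm run on $\phi P_vj+u$ repeats that path.\footnote{For PCR, AO run the algorithm on perturbed outcomes $y(\phi)$ satisfying $\XX'y(\phi)=\phi P_vj+u$. This gives the same set, since PCR uses the outcomes only through $\XX'y(\phi)$.}

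\begin{theorem}[AO, Theorems 1 and 2]\label{thm:ao}
Let $v\in\{\mathrm{PCR},\mathrm{TSK}\}$ and $Z\sim N(\mu,V)$, with $Z$, $\mu$ and $V$ as in the table. For every path of positive probability whose final partition satisfies $H_0$,
\[
W_v\mid\mathcal{C}_v\ \sim\ \chi^2_q|_{\cT_v}.
\]
\end{theorem}

There are countably many paths, so the realized one has positive probability almost surely. Averaging over the paths that end in $\gamma$ shows that the test has size $\alpha$ given the final partition alone. AO state the PCR case with $\Sigma_i=\Sigma$ for all $i$ and remark that this restriction can be dropped. We do not use it.

\subsection{Asymptotic analysis}\label{sec:asy}

AO also let $T\to\infty$ with $N$ and $\Sigma_i=\Sigma$ fixed, and assume only that $Z=Z_T$ has a Gaussian limit. In this regime $A$, $\mu$, $V$ and $\Gamma$ do not vary with $T$. Write $F(z;\tilde V)$ for $F(z)$ computed with a positive definite matrix $\tilde V$ in place of $V$.

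\begin{theorem}\label{thm:asy}
Let $Z_T\to_d Z^*\sim N(\mu,V)$ with $RA\mu=r$, and let $\hat V_T\to_pV$ with $\hat V_T$ positive definite. Let $\Gamma$ be as in \eqref{eq:Gamma}, with $\Pr(Z^*\in\Gamma)>0$. Then, for every $\alpha\in(0,1)$,
\[
\Pr\big(F(Z_T;\hat V_T)\ge1-\alpha\ \big|\ Z_T\in\Gamma\big)\to\alpha .
\]
\end{theorem}

The case $\hat V_T=V$ gives AO's Theorems~3 and~4. Their proof also uses $\Pr(Z^*\in\Gamma)>0$. This condition holds whenever some data set produces the path without ties, because $\Gamma$ then contains an open ball.

\section{Extensions}\label{sec:ext}

This section shows that the proof of Theorem~\ref{thm:main} covers two further procedures discussed by AO.

\subsection{Weighted KMeans}

Suppose that $\hat B\sim N(B,V)$ and that TSK uses a fixed, block-diagonal, positive definite weight matrix $\Phi$. Theorem~\ref{thm:main} applies with $A=(\HH'\Phi\HH)^{-1}\HH'\Phi$ and null hypothesis $RAB=r$. If $\Phi=V^{-1}$, then $VA'=\HH(\HH'\Phi\HH)^{-1}$, and $U$ is the residual of AO's inverse-variance construction.

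\subsection{Grouped fixed effects}

Adding time dummies to the regressors makes the $\Sigma_i$ singular, and with them the variance of $S$. PCR remains well defined if $\HH'\XX'\XX\HH$ is nonsingular along the path. Theorem~\ref{thm:main} remains true for singular $V$ provided that $\Omega$ is nonsingular.

To see this, replace $\RR^n$ by $\mu+\mathrm{range}(V)$ and $V^{-1}$ by the Moore--Penrose inverse $V^+$ in the proof of Lemma~\ref{lem:scale}. On this space $P'V^+(z-\mu)=L(z)$ and $P'V^+P=I_q$, so \eqref{eq:dens} holds. Since $\mathrm{range}(P)\subset\mathrm{range}(V)$, both $U$ and the stretching map send the space into itself, and the Jacobian there is still $c^q$. Nothing else changes.

\section{Conclusion}\label{sec:conc}

The truncated $\chi^2$ law for latent group panels follows from one expansion of a quadratic form, one affine substitution and Fubini's theorem. The degrees of freedom appear as the exponent in the Jacobian, and the clustering algorithm enters only through a Borel set. Like AO's theorems, the exact result assumes a known variance and the asymptotic result keeps $N$ fixed. We have not addressed growing $N$.

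\appendix
\section*{Appendices}

\section{Technical appendix for the exact results}

\subsection{The scaling lemma}

For $c>0$, define the stretching map
\[
\Delta_cz=z+(c-1)PL(z)=U(z)+cPL(z).
\]
Since $\Lambda P=I_q$, we have $L(\Delta_cz)=cL(z)$. Thus $\Delta_c$ multiplies $W$ by $c^2$ and preserves $J$ and $U$. Its linear part is $I_n+(c-1)P\Lambda$, where $P\Lambda$ is idempotent of rank $q$. Hence $\Delta_c$ is an affine bijection with Jacobian $c^q$.

\begin{lemma}\label{lem:scale}
If $Z\sim N(\mu,V)$ and $RA\mu=r$, then $W\sim\chi^2_q$ and $W$ is independent of $(J,U)$.
\end{lemma}

\begin{proof}
We have $P'V^{-1}(z-\mu)=\Lambda(z-\mu)=L(z)$ and $P'V^{-1}P=I_q$. Therefore
\[
(U(z)-\mu)'V^{-1}(U(z)-\mu)=(z-\mu)'V^{-1}(z-\mu)-2W(z)+W(z).
\]
In terms of the density $f$ of $Z$, this says
\begin{equation}\label{eq:dens}
e^{W(z)/2}f(z)=f(U(z)).
\end{equation}
Fix a Borel set $C$. For $w>0$, let $C_w=\{z:W(z)\le w,\ (J(z),U(z))\in C\}$. Then $C_w=\Delta_{\sqrt w}\,C_1$, and $\Delta_{\sqrt w}$ preserves $U$, so
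\[
\int_{C_w}e^{W(z)/2}f(z)\,dz=\int_{C_w}f(U(z))\,dz=w^{q/2}\int_{C_1}f(U(z))\,dz=a\,w^{q/2},
\]
where $a\le e^{1/2}$ does not depend on $w$.

Put $\nu(E)=\Pr(W\in E,\ (J,U)\in C)$. The last display says that the measure $e^{w/2}\nu(dw)$ on $[0,\infty)$ has distribution function $aw^{q/2}$. Hence
\[
\nu(dw)=\tfrac{q}{2}\,a\,w^{q/2-1}e^{-w/2}\,dw,
\]
a multiple of the $\chi^2_q$ law. Comparing total masses gives $\nu(E)=\chi^2_q(E)\Pr((J,U)\in C)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\cT=\cT(J,U)$. By \eqref{eq:dec}, $Z\in\Gamma$ if and only if $W\in\cT$. For a Borel set $E$ and a Borel function $h=h(J,U)\ge0$, Lemma~\ref{lem:scale} lets us integrate over $W$ first. Doing so in each of the outer expressions gives
\[
\E\big[h\,\one\{W\in E\}\,\one\{Z\in\Gamma\}\big]
=\E\big[h\,\chi^2_q(E\cap\cT)\big]
=\E\big[h\,\chi^2_q|_{\cT}(E)\,\one\{Z\in\Gamma\}\big].
\]
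The choice $E=[0,\infty)$, $h=\one\{\chi^2_q(\cT)=0\}$ shows that $\chi^2_q(\cT)>0$ almost surely on $\{Z\in\Gamma\}$. The equality of the outer expressions is then the definition of the asserted conditional law. That law has no atoms, so its distribution function evaluated at $W$ is uniform given $(J,U)$ and $Z\in\Gamma$, and hence given $Z\in\Gamma$ alone. \qed

\subsection{Proof of Theorem~\ref{thm:ao}}

Take $\Gamma$ from \eqref{eq:Gamma}. On $\{Z\in\Gamma\}$ the estimated partition is the fixed partition $\gamma$, so we may evaluate the table at $\gamma$. In both rows, direct multiplication gives
\[
A\mu=\theta_v(\gamma),\qquad VA'=\sigma^2\DD\cN^{-1},\qquad A\DD=I_{GK}.
\]
Thus $H_0$ reads $RA\mu=r$. Moreover $\Omega=\sigma^2R\cN^{-1}R'$, so $L=L_v$, $P=P_v$ and $PL=\DD(\check\theta-\check\theta_R)$. It follows that $(W,J,U)=(W_v,J_v,U_v)$ on $\{Z\in\Gamma\}$ and that $\cT(j,u)=\cT_v$. Now apply Theorem~\ref{thm:main}. \qed

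\section{Technical appendix for the asymptotic result}

\subsection{Proof of Theorem~\ref{thm:asy}}

Among the polynomials that determine $\Gamma$, discard those that vanish identically. The indicator of $\Gamma$ is locally constant off the zero sets of the others. The zero set of a nonzero polynomial is Lebesgue-null, by induction on the dimension and Fubini's theorem. Hence $\partial\Gamma$ is null, and
\begin{equation}\label{eq:den}
\Pr(Z_T\in\Gamma)\to\Pr(Z^*\in\Gamma).
\end{equation}

When $W(z)>0$, the substitution $w=c^2W(z)$ in the definition of $F$ gives
\begin{equation}\label{eq:ratio}
F(z)=\frac{\int_0^1k(c,z)\,dc}{\int_0^\infty k(c,z)\,dc},
\qquad
k(c,z)=c^{q-1}e^{-c^2W(z)/2}\,\one\{\Delta_cz\in\Gamma\}.
\end{equation}
The same formula holds with $\tilde V$ in place of $V$, and both $W(z)$ and $\Delta_cz$ are continuous in $(z,\tilde V)$.

For each $c>0$ the set $\{z:\Delta_cz\in\partial\Gamma\}$ is null, because $\Delta_c$ is an affine bijection. By Fubini's theorem and the proof of Theorem~\ref{thm:main}, the point $z=Z^*$ almost surely has the following properties:
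\begin{enumerate}
\item[(i)] $\Delta_cz\notin\partial\Gamma$ for almost every $c>0$;
\item[(ii)] $z\notin\partial\Gamma$ and $W(z)>0$;
\item[(iii)] if $z\in\Gamma$, the denominator in \eqref{eq:ratio} is positive.
\end{enumerate}
Fix such a $z$ and let $(z_m,V_m)\to(z,V)$. By (i), the corresponding integrands converge to $k(c,z)$ for almost every $c$. For large $m$ they are bounded by $c^{q-1}e^{-c^2W(z)/4}$, which is integrable by (ii). So both integrals in \eqref{eq:ratio} converge. With (ii) and (iii), this shows that
\[
\psi(z,\tilde V)=F(z;\tilde V)\,\one\{z\in\Gamma\}
\]
is continuous at $(z,V)$.

The continuous mapping theorem now gives $\psi(Z_T,\hat V_T)\to_d\psi(Z^*,V)$. By Theorem~\ref{thm:main}, the limit has no atom at $1-\alpha$, and it is at least $1-\alpha$ with probability $\alpha\Pr(Z^*\in\Gamma)$. Therefore
\[
\Pr\big(F(Z_T;\hat V_T)\ge1-\alpha,\ Z_T\in\Gamma\big)\to\alpha\Pr(Z^*\in\Gamma).
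\]
Dividing by \eqref{eq:den} completes the proof. \qed

\end{document}
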